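# List-Decodable Regression under a Contamination Cap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a per-bucket cap on the number of outliers is worth in list-decodable linear regression. The data arrive in $B$ buckets of $m$ samples, each with at most $C_0<m$ outliers, and the adversary does not know which inliers will share a bucket with its outliers. A global outlier budget forces constant error, but a cap does not. For sub-Gaussian inliers, without anti-concentration, the minimax error for every feasible list size $L\le m$ is, up to logarithms,
$$\sigma\Big[(d/B)^{\frac1{2(C_0+1)}}+B^{-\frac1{2(C_0+\lceil (C_0+1)/L\rceil)}}\Big].$$
A polynomial-time algorithm attains this rate with $d^{C_0}$ in place of $d$, and statistical query algorithms need about $d^{(C_0+1)/2}$. If the outliers are also assigned to buckets at random, two candidates and $\tilde O(d)\,\mathrm{poly}(m)$ samples suffice.

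## 1 Introduction

In *list-decodable linear regression* (LDR), an $\alpha$-fraction of $n$ samples are i.i.d. inliers from
$$y=\langle \ell^\star,x\rangle+\xi,\qquad \mathbb E[x]=0,\quad \mathbb E[xx^\top]=\Sigma,\quad \mathbb E[\xi]=0,$$
and an adversary chooses the rest. The task is to return a short list containing a vector close to $\ell^\star$. Three obstacles are known. At noise level $\sigma$, lists of size $\mathrm{poly}(1/\alpha)$ have error $\tilde\Omega(\sigma/\alpha)$ however large $n$ is [4]. Without anti-concentration of $x$, the list must grow with the dimension [2]. Statistical query (SQ) algorithms need $d^{\mathrm{poly}(1/\alpha)}$ samples [4].

Pourali, Hashemian and Ardeshir-Larijani [1] propose to remove these obstacles by hashing the samples with a lossless expander. Their aim is to turn the adversary's global *budget* into a *cap*, so that a bucket holds an inlier and at most $C_0$ outliers. Hashing cannot supply a useful cap for free (Section 4), and the first lower bound above rules out the vanishing error claimed in [1, Theorem 1]. A cap can hold for other reasons, however. For example, $m$ anonymous sources may report simultaneously in each round, with a changing set of at most $C_0$ of them faulty. This raises a question that [1] leaves unasked: *when the cap does hold, is it worth more than the budget it implies?*

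In this paper we show that it is, and we determine by how much. The starting point is that any $C_0+1$ members of a bucket include an inlier. Hence the inlier mean of a bounded function $f$ is an approximate root of an observable monic polynomial, namely the average of $\prod(f(z)-s)$ over such subsets. The adversary controls the other roots but cannot move this one.

Write
$$k=m-C_0,\qquad \alpha=k/m,\qquad q=C_0+1,\qquad p=q-1+\lceil q/L\rceil .$$
The error of a list is its distance to $\ell^\star$. A *colluding* adversary chooses how its outliers are grouped into buckets, and a *blind* adversary does not. Section 2 gives the precise model, in which $\|\ell^\star\|\le R$.

**Theorem 1 (Minimax rate).** *Fix $m$, $C_0$ and a list size $L\le m$, and consider colluding adversaries. Let $r=(d/B)^{1/2q}+B^{-1/2p}$.*

*(a) If $L\ge\lfloor1/\alpha\rfloor$ and $B\ge\tilde\Omega(d)$, some estimator has error $\tilde O(\sigma r)$ with probability $1-\delta$.*

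*(b) If $L\ge\lfloor1/\alpha\rfloor$ and $B\ge d$, every estimator has error $\Omega(\sigma r)$ with probability at least $1/(4m)$ on some Gaussian instance.*

*(c) If $L<\lfloor1/\alpha\rfloor$, the same lower bound holds with $\Omega(R)$ in place of $\Omega(\sigma r)$.*

For example, with one inlier per bucket, $m$ candidates give error $\tilde\Theta(\sigma(d/B)^{1/2m})$. With an inlier majority, a single estimate gives $\tilde\Theta\big(\sigma[(d/B)^{1/(2C_0+2)}+B^{-1/(4C_0+2)}]\big)$. In both cases the error vanishes although a constant fraction of the data is adversarial.

**Theorem 2 (Computation).** *Fix $m$, $C_0$ and $\lfloor1/\alpha\rfloor\le L\le m$, and consider colluding adversaries.*

*(a) If $B\ge\tilde\Omega(d^{C_0})$, a polynomial-time algorithm has error $\tilde O\big(\sigma[(d^{C_0}/B)^{1/2q}+B^{-1/2p}]\big)$ with probability $1-\delta$.*

*(b) Fix $a\in(0,1/2)$, and let $d$ be large and $\varepsilon\le c/\log d$. Any SQ algorithm with error at most $\varepsilon\sigma/4$ makes $2^{\Omega(d^a)}$ queries or uses a tolerance whose inverse square is $\Omega(\varepsilon^{-2q}d^{q(1/2-a)})$. Queries may depend on a whole bucket.*

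The adversary of [1] fixes its outliers before the buckets are drawn, so it is blind. Against it, the exponents do not depend on the cap.

**Theorem 3 (Blind adversaries).** *For all $m$ and $C_0$, if $B\ge\tilde\Omega(m^5d)$, an algorithm running in time $\mathrm{poly}(n,d)$ returns two vectors with error $\tilde O(\sigma(m^5d/B)^{1/4})$ with probability $1-\delta$. No hidden constant or exponent depends on $m$. For fixed $m$, $L\le m$ and $B\ge d$, every estimator has error $\Omega(\sigma(d/B)^{1/4})$ with probability at least $1/(4m)$ on some instance.*

Section 2 fixes the model and Section 3 reviews earlier work. Section 4 introduces the bucket statistics and Section 5 the algorithm. Sections 6 and 7 prove the upper and lower bounds, and Section 8 concludes. No result of [1] is used.

## 2 Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_\Sigma^2=v^\top\Sigma v$, and $\mathrm{clip}(s)=\max\{-1,\min\{1,s\}\}$. For a tensor $E$ of order $j\ge1$ on $\mathbb R^D$, $\|E\|$ is the operator norm of its $D\times D^{j-1}$ flattening, and $E(v)=\langle E,v^{\otimes j}\rangle$. For symmetric tensors, this norm does not increase under contraction with a unit vector or restriction to a subspace.

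The inlier law satisfies $I\preceq\Sigma\preceq\kappa I$ and $\|\langle v,x\rangle\|_{\psi_2}\le K\|v\|_\Sigma$, where $K\ge2$. The noise is independent of $x$ and has $\|\xi\|_{\psi_2}\le\sigma$. Also $\|\ell^\star\|\le R$, where $R\ge\sigma>0$. The learner knows $K,\kappa,\sigma,R$ and the cap $1\le C_0<m$, but not $\Sigma$ or the noise law.

The $n=mB$ samples are generated as follows.

1. Draw $kB$ i.i.d. inliers.
2. The adversary sees them, chooses $C_0B$ arbitrary outliers, and splits the outliers into $B$ groups of size $C_0$.
3. Split the inliers uniformly at random into $B$ groups of size $k$. Bucket $b$ is the multiset union of the two $b$-th groups.

This is the *colluding* adversary. It may use genuine samples as outliers, so $C_0$ is only an upper bound. For the *blind* adversary, the split in step 2 is also uniformly random.

Let $\delta\le1/2$ and $\Lambda=\log(ndR/(\sigma\delta))$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\Lambda$. Constants $c,C$ may depend on $K,\kappa,m$, except that in the upper bound of Theorem 3 they do not depend on $m$. An event is *likely* if it fails with probability at most $e^{-C\Lambda}$, where $C$ can be made arbitrarily large by adjusting the other constants. Running times count real arithmetic operations and eigendecompositions.

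## 3 Previous Works

Under a budget, the algorithms of [2,3] need anti-concentration and time $d^{\mathrm{poly}(1/\alpha)}$, and their error does not vanish with $n$. The batch algorithms of [5,6] are faster. They need an $\alpha$-fraction of entirely clean batches, and their error bounds vanish only as the batch size grows. In our model no bucket needs to be clean, and $m$ is fixed. Vanishing error is known when only responses are corrupted [7,8], whereas our outliers have arbitrary covariates.

| | Contamination | List size | Error as $n\to\infty$ | Time |
|---|---|---|---|---|
| [2] | budget | $O(1/\alpha)$ | $O(\sigma/\alpha)$ | $d^{\mathrm{poly}(1/\alpha)}$ |
| [4], lower bound | budget | $\mathrm{poly}(1/\alpha)$ | $\tilde\Omega(\sigma/\alpha)$ | any |
| [5] | clean batches, $m=\tilde\Omega(1/\alpha)$ | $O(1/\alpha^2)$ | $\tilde O(\sigma/\sqrt{\alpha m})$ | polynomial |
| [6] | clean batches, $m=\Omega(\alpha^{-\gamma})$ | $O(1/\alpha)$ | $O(\sigma\alpha^{-\gamma/2}/\sqrt m)$ | polynomial for fixed $\gamma$ |
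| **Theorem 2** | cap, colluding | $\lfloor1/\alpha\rfloor$ | $0$ | polynomial for fixed $m$ |
| **Theorem 3** | cap, blind | $2$ | $0$ | polynomial |

*Table 1. Guarantees under different contamination models.*

Several ingredients have precedents. Products that vanish because one factor does underlie generalized PCA [9] and the Arora–Ge algorithm [10]. Lamy [11] identifies the laws of independent anonymous bidders through the roots of a polynomial. Brahmbhatt, Saket and Raghuveer [12] compare pairs drawn with and without replacement from bags of Gaussian samples with fixed label proportions, and our statistic for blind adversaries is of this kind.

Two-term rates of similar shape hold for Gaussian mixtures [13,14]. There the dimension term is $(d/n)^{1/4}$ for any number of components, whereas here collusion makes its exponent depend on the cap. Our filter is the standard one [15], and alternating refinement with pruning follows [6]. The SQ bound uses the framework of [18,19].

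To our knowledge, consistency under a cap with arbitrary outliers, the rates above, and their dependence on the list size are new.

## 4 Capped Buckets

*The cap is a hypothesis.* Suppose each sample is an inlier independently with probability $\alpha$, and disjoint buckets are formed without knowing which. A bucket has no inlier with probability $(1-\alpha)^m$. All $B$ buckets contain one with constant probability only if $B(1-\alpha)^m=O(1)$, and then $B^{-1/2m}=\Omega(\sqrt{1-\alpha})$. So oblivious hashing yields a cap only at bucket sizes where our rate does not vanish.

*Secrecy is also needed.* Let $d=1$ and $m=2$, with $x$ a random sign and $\xi$ uniform on $[-1,1)$. An adversary who sees a bucket's inlier $(x,y)$ can add $(x,y-2)$ if $y\ge0$, and $(x,y+2)$ otherwise. For every $|\ell^\star|\le1$, the bucket is then $\{(x,U),(x,U-2)\}$ with $U$ uniform on $[0,2)$. It carries no information about $\ell^\star$.

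*Blocks.* We divide the buckets into blocks of $N$ buckets and use each block once. For the analysis, view a block as an $N\times m$ array whose first $k$ columns hold the inliers. These inliers are i.i.d.

Condition on everything outside the block and on which inliers and outliers lie in it. For a colluding adversary, condition also on the positions of the outliers. The inliers are then arranged uniformly at random, and for a blind adversary so are the outliers, independently. Call a column *random* if its entries are arranged in this way. Call an object *fixed* if the conditioning determines it. Outputs of earlier blocks are fixed, and so is anything computed from the block's samples without regard to their buckets.

*Moment tensors.* Let $\phi$ map samples to $\mathbb R^D$, and write $\phi_{bc}$ for its value in row $b$ and column $c$. For $a\in\mathbb R^D$ put $T_0(a)=1$ and
$$T_j(a)=\frac1N\sum_{b=1}^N\ \operatorname*{avg}_{c_1,\dots,c_j\text{ distinct}}\ (\phi_{bc_1}-a)\otimes\cdots\otimes(\phi_{bc_j}-a).$$
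These symmetric tensors do not depend on the order within a bucket, so the learner can compute them. With $E_j=T_j(0)$,
$$T_j(a)(v)=\sum_{i=0}^j\binom ji(-\langle a,v\rangle)^{j-i}E_i(v).\tag{1}$$

Against a blind adversary we use only $j\le2$, and we replace $T_2(a)$ by
$$\lambda T_2(a)+(1-\lambda)(E_1-a)^{\otimes2},\qquad \lambda=C_0(m-1)/k\le m^2 .$$
Identity (1) still holds. **For the blind adversary, Sections 5 and 6 use this tensor, with $q=p=L=2$ and $\omega=m^5$. For the colluding adversary, $\omega=1$.**

We use the combinatorial matrix Bernstein inequality [16, Corollary 10.3], applied to Hermitian dilations.

**Fact 1.** *Let $(A_{ij})_{i,j\le M}$ be $D_1\times D_2$ matrices with $\sum A_{ij}=0$ and $\|A_{ij}\|\le U$. Suppose $\|\sum A_{ij}A_{ij}^\top\|$ and $\|\sum A_{ij}^\top A_{ij}\|$ are at most $MV$. For a uniform permutation $\pi$, with probability at least $1-(D_1+D_2)e^{-t}$,*
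$$\Big\|\sum_iA_{i\pi(i)}\Big\|\le C(\sqrt{Vt}+Ut),$$
*where $C$ is absolute.*

## 5 Algorithm

The algorithm has three modules: (i) *filtering* bounds the influence of the outliers' covariates; (ii) *descent* replaces a candidate by constantly many, one of which is closer to $\ell^\star$; and (iii) *pruning* shortens the list. Let $\tau=C\Lambda$ be the threshold from Lemma 1 below.

*Filtering.* Start with $w_i=\mathbf 1\{\|x_i\|^2\le\tau d\}$ for the $mN$ samples of the block. While $\sum_iw_ix_ix_i^\top$ has an eigenvalue above $2\tau mN$, take a top unit eigenvector $v$ and set
$$s_i=\langle v,x_i\rangle^2\,\mathbf 1\{\langle v,x_i\rangle^2>\tau\}.$$
Multiply each positive $w_i$ by $1-s_i/s_{\max}$, where $s_{\max}=\max_{w_i>0}s_i$. The final weights are fixed, since they ignore the buckets.

*Descent.* $\mathrm{Descend}(\ell,\Delta)$ runs the filter and forms $E_1,\dots,E_q$ for the features
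$$\phi_i=w_ix_i\,\mathrm{clip}\Big(\frac{y_i-\langle\ell,x_i\rangle}{\sqrt\tau(\sigma+\Delta)}\Big).$$
For each $j\le q$, let $u\in\mathbb R^d$ and $V\in(\mathbb R^d)^{\otimes(j-1)}$ be top unit singular vectors of $E_j$. Put
$$G_j=uu^\top+\sum_{l=1}^{j-1}V_{(l)}V_{(l)}^\top,$$
where $V_{(l)}$ is the flattening of $V$ along mode $l$. Take an orthonormal eigenbasis of each $G_j$. Let $\mathcal U$ contain, with both signs, the basis vectors whose eigenvalue is at least $1/16$. Return $\ell$ and the points $\ell+\frac{\Delta}{32\sqrt q\,\kappa}u$ for $u\in\mathcal U$.

*Pruning.* $\mathrm{Prune}(\mathcal C,\Delta,L)$ takes a finite set $\mathcal C$ and a list size $L$, with the corresponding $p\le m$. Put
$$\eta=C\sqrt{\frac{\omega(\Lambda+\log|\mathcal C|)}N},\qquad \varepsilon=\Lambda^{C}\Big[\Big(\frac{\omega\log(2|\mathcal C|)}N\Big)^{1/2p}+\sqrt{\frac dN}\Big],\qquad h=4\kappa\Delta+2\varepsilon\sigma .$$
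A set is *separated* if its pairwise distances are at least $h$. For $\ell,\ell'$ at distance $g\ge h$, define
$$f_{\ell\ell'}(x,y)=\mathrm{clip}\Big(\frac{\langle\ell-\ell',x\rangle}{g\sqrt\tau}\Big)\,\mathrm{clip}\Big(\frac{y-\langle(\ell+\ell')/2,x\rangle}{\sqrt\tau(\sigma+g)}\Big)=-f_{\ell'\ell}(x,y).$$

For a separated tuple $\ell_0,\dots,\ell_L$, use the features $\phi=(f_{\ell_i\ell_{i'}})_{i<i'}$ in dimension $D=\binom{L+1}2$. For $a\in\mathbb R^D$ write $a_{i'i}=-a_{ii'}$. Call $\ell_i$ *plausible* for this tuple if some point $a$ of a grid of mesh $c/N$ in $[-1,1]^D$ satisfies
$$\|T_j(a)\|\le2\eta\quad(q\le j\le p),\qquad a_{ii'}\ge\frac{\varepsilon}{16\tau}\quad(i'\ne i).$$
While $\mathcal C$ contains a separated $(L+1)$-tuple, delete an implausible member of that tuple. Then return a maximal separated subset of what remains.

**Algorithm 1 (Capped list-decodable regression).** Each update of $\mathcal C$, and the final step, uses a new block.

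1. Split the buckets into $\lceil C\Lambda\rceil$ blocks of $N$ buckets. Set $\mathcal C\leftarrow\{0\}$ and $\Delta\leftarrow\sqrt\kappa R$.
2. While $c_*^J\Delta\ge\varepsilon_0\sigma$:
   - for $j=0,\dots,J-1$, set $\mathcal C\leftarrow\bigcup_{\ell\in\mathcal C}\mathrm{Descend}(\ell,c_*^j\Delta)$;
   - set $\mathcal C\leftarrow\mathrm{Prune}(\mathcal C,c_*^J\Delta,q)$ and $\Delta\leftarrow\Delta/2$.
3. Return $\mathrm{Prune}(\mathcal C,\Delta,L)$.

*Complexity and parameter settings.* We take
$$c_*=\Big(1-\frac1{1024q\kappa}\Big)^{1/2},\qquad \varepsilon_0=\Lambda^{C'}\Big(\frac{\omega d^{q-1}}N\Big)^{1/2q},$$
where $C'$ is large compared with the earlier constants. The constant $J$ is chosen so that $\sqrt\kappa(4\kappa+3)c_*^J\le1/2$.

Since $\operatorname{tr}G_j=j$, we have $|\mathcal U|\le32q^2$. Hence $|\mathcal C|=O(1)$ throughout. The tensors in descent have at most $d^q$ entries, and the grid has $O(N^D)$ points. The running time is therefore polynomial for fixed $m$. In the blind case $q=2$ and $D=3$, so it is polynomial in $m$ as well.

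## 6 Theoretical Analysis

We first record a regularity property of the inliers, and show that the cap makes the tensors $T_j$ nearly vanish at the inlier mean. Counting roots then justifies pruning, and a divisibility argument justifies descent. Lemmas 1–7 concern a single block.

The first lemma says that clipping and filtering barely move the inliers' gradient.

**Lemma 1.** *Let $N\ge d\Lambda$. It is likely that the inliers satisfy all of the following.*

*(a) Every inlier has $\|x_i\|^2\le\tau d$.*

*(b) For every unit $v$, at most $d$ inliers have $\langle v,x_i\rangle^2>\tau$, and these values sum to at most $\tau d$.*

*(c) Let $\|\ell-\ell^\star\|\le\Delta$ and $r_i=y_i-\langle\ell,x_i\rangle$. At most $d$ inliers have $|r_i|>\sqrt\tau(\sigma+\Delta)$. For all $\theta_i\in[0,1]$ with $\sum\theta_i\le2d$,*
$$\Big\|\frac1{kN}\sum_i(1-\theta_i)r_ix_i-\Sigma(\ell^\star-\ell)\Big\|\le C(\sigma+\Delta)\sqrt{d\Lambda/N}.$$

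*Proof.* The vectors $\bar x_i=(x_i,\xi_i/\sigma)$ are sub-Gaussian. For any $j$ of them, with probability at least $1-2e^{-t}$ [17, Remark 5.40],
$$\Big\|\sum(\bar x_i\bar x_i^\top-\mathbb E\bar x\bar x^\top)\Big\|\le C\big(\sqrt{j(d+t)}+d+t\big).$$
Apply this to the whole sample with $t=C\Lambda$, and to each of the at most $n^j$ subsets of size $j$ with $t=Cj\Lambda$. It is then likely that the empirical second moment is within $C\sqrt{d\Lambda/N}$ of $\mathbb E\bar x\bar x^\top$, and that
$$\Big\|\sum_{i\in S}\bar x_i\bar x_i^\top\Big\|\le\frac\tau2(d+|S|)\quad\text{for every set }S\text{ of inliers}.\tag{2}$$

Singletons give (a). For a unit $w\in\mathbb R^{d+1}$, let $S=\{i:\langle w,\bar x_i\rangle^2>\tau\}$. By (2),
$$\tau|S|\le\sum_{i\in S}\langle w,\bar x_i\rangle^2\le\frac\tau2(d+|S|).$$
So $|S|\le d$ and the sum is at most $\tau d$. This gives (b). It also gives the first claim of (c), because $r_i=\langle(\ell^\star-\ell,\sigma),\bar x_i\rangle$.

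By convexity, (2) gives $\|\sum\theta_i\bar x_i\bar x_i^\top\|\le2\tau d$. Applying $\frac1{kN}\sum(1-\theta_i)\bar x_i\bar x_i^\top$ to the vector $(\ell^\star-\ell,\sigma)$ and keeping the first $d$ coordinates finishes (c). ∎

From now on we assume this event. The next lemma is the only place where the upper bounds use the cap.

**Lemma 2.** *Let $\phi$ be fixed, with $\|\phi_i\|^2\le\rho$ for all samples and $\frac1{mN}\sum_i\phi_i\phi_i^\top\preceq\beta I$, where $\rho,\beta\ge1$. Let $\mu$ be the mean of $\phi$ over the inliers. If $\log(mD)\le t\le N/\rho$, then with probability at least $1-e^{-t}$,*
$$\|T_j(\mu)\|\le C\sqrt{\omega\beta\rho^{j-1}t/N}.$$
*This holds for all $q\le j\le m$ in the colluding case, and for $j=2$ in the blind case.*

*Proof.* Put $\beta'=m\beta$. Call $a$ a *center* if it is the mean of $\phi$ over at least $N$ samples of the block. A center has $\|a\|^2\le\min\{\rho,\beta'\}$. Hence, for every column $c$,
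$$\|\phi_{bc}-a\|^2\le4\rho,\qquad\sum_b(\phi_{bc}-a)(\phi_{bc}-a)^\top\preceq4\beta'NI.\tag{3}$$
We use Fact 1 with $Ct$ in place of $t$, which absorbs the dimensional factors and the union bound over tuples of columns.

Let $c$ be a random column with mean $\bar\phi_c$. Let $\mu_c$ be the mean of its class, that is, of the inliers or of the outliers. Apply Fact 1 to $A_{ij}=\mathbf 1\{\text{slot }i\text{ lies in column }c\}(\phi_j-\mu_c)$, indexed by the slots and samples of that class. Here $U=2\sqrt\rho$ and $V=4\rho N$, so
$$\|\bar\phi_c-\mu_c\|\le C\sqrt{\rho t/N}.\tag{4}$$

Now take $j\ge2$ distinct columns $c_1,\dots,c_j$, one of which is a random column $c$. Center column $c$ at $\mu_c$ and each other column at one of the two class means. Call the centered entries $\psi_{b1},\dots,\psi_{bj}$. We claim that
$$\Big\|\frac1N\sum_b\psi_{b1}\otimes\cdots\otimes\psi_{bj}\Big\|\le\eta_j:=C\sqrt{\beta'\rho^{j-1}t/N}.\tag{5}$$
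Split the factor from column $c$ as $(\bar\phi_c-\mu_c)+(\phi_{bc}-\bar\phi_c)$.

For the first part, write the product of the other factors as $\psi_b\otimes W_b$, where $\psi_b$ is a single factor. By (3),
$$\Big\|\sum_b\psi_bW_b^\top\Big\|_F\le\sqrt{4\beta'N}\cdot\sqrt{N(4\rho)^{j-2}}.$$
Together with (4), this bounds the first part as in (5).

For the second part, condition on everything except the order within column $c$. Let $A_{bb'}$ be the flattened product with the factor of column $c$ taken from row $b'$ and the other factors from row $b$. These matrices sum to zero. Each has the form $A=\psi_1(\psi_2\otimes\cdots\otimes\psi_j)^\top$, so
$$\|A\|\le(4\rho)^{j/2},\qquad AA^\top\preceq(4\rho)^{j-1}\psi_1\psi_1^\top,\qquad A^\top A\preceq(4\rho)^{j-1}\psi_2\psi_2^\top\otimes I .$$
By (3), Fact 1 applies with $V=4\beta'N(4\rho)^{j-1}$. Since $\rho t\le N$, this proves (5).

In the colluding case, any $j\ge q$ columns include an inlier column. Averaging (5), with all centers equal to $\mu$, proves the lemma.

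In the blind case, let $\mu'$ be the outlier mean and $e=\mu'-\mu$, so that $\|e\|\le2\sqrt{\beta'}$. A pair of columns containing an inlier column contributes $O(\eta_2)$. For two outlier columns $c,c'$, (4) and (5) give
$$\frac1N\sum_b(\phi_{bc}-\mu)(\phi_{bc'}-\mu)^\top=\frac1N\sum_b(\phi_{bc}-\mu')(\phi_{bc'}-\mu)^\top+e(\bar\phi_{c'}-\mu)^\top=ee^\top+O(\eta_2).$$
Also $E_1-\mu=(C_0/m)e$. The modified tensor at $\mu$ therefore equals
$$\Big[\lambda\frac{C_0(C_0-1)}{m(m-1)}+(1-\lambda)\frac{C_0^2}{m^2}\Big]ee^\top+O(\lambda\eta_2).$$
The bracket vanishes by the choice of $\lambda$, and $\lambda\eta_2\le C\sqrt{m^5\beta\rho t/N}$. ∎

Thus the inlier mean is an approximate root of multiplicity $p-q+1$ of a polynomial of degree $p$. There is room for only $L$ such roots.

**Lemma 3.** *Let $a_0,\dots,a_L\in\mathbb R^D$ have pairwise distances at least $\gamma$, where $\gamma\le1$. Suppose $\|T_j(a_i)\|\le\eta$ for all $i$ and all $q\le j\le p$. Then $\gamma\le C\eta^{1/p}$, where $C$ depends only on $D,L,p$.*

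*Proof.* For a small $c=c(D,L)\le1$, a random unit vector $v$ makes the numbers $s_i=\langle a_i,v\rangle$ pairwise $c\gamma$-separated with positive probability. Fix such a $v$ and put
$$P(s)=\sum_{j=0}^p\binom pj(-s)^{p-j}E_j(v).$$
By (1), $P^{(r)}(s_i)/r!=(-1)^r\binom prT_{p-r}(a_i)(v)$. This is at most $2^p\eta$ in absolute value for $r\le p-q$.

Since $(L+1)(p-q+1)=(L+1)\lceil q/L\rceil\ge p+1$, we can choose $p+1$ nodes among the $s_i$, each repeated at most $p-q+1$ times. By the usual recurrence, every divided difference of order $r$ on these nodes is at most $2^p\eta(2/(c\gamma))^r$ in absolute value. The divided difference of order $p$ is the leading coefficient of $P$, which is $\pm1$. ∎

These two lemmas show that pruning always has something to delete, and that it never deletes a good candidate.

**Lemma 4.** *Let $\mathcal C$ be fixed and contain a point within $\Delta$ of $\ell^\star$. Suppose $\varepsilon\le1/2$. It is likely that $\mathrm{Prune}(\mathcal C,\Delta,L)$ returns at most $L$ vectors, with error at most $(4\kappa+1)\Delta+2\varepsilon\sigma$.*

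*Proof.* Suppose all members of a separated tuple were plausible. The witnesses for $\ell_i$ and $\ell_{i'}$ would differ by at least $\varepsilon/(8\tau)$ in coordinate $(i,i')$. Lemma 3 would give $\varepsilon/(8\tau)\le C\eta^{1/p}$, contrary to the definition of $\varepsilon$. So the procedure terminates, and its output has size at most $L$.

Let $\ell\in\mathcal C$ be within $\Delta$ of $\ell^\star$, and let $g=\|\ell-\ell'\|\ge h$. Put $u=(\ell-\ell')/g$ and $\bar\ell=(\ell+\ell')/2$. Since $\Delta\le g/(4\kappa)$,
$$\|\bar\ell-\ell^\star\|\le g,\qquad\langle u,\Sigma(\ell^\star-\bar\ell)\rangle\ge g/2-\kappa\Delta\ge g/4 .$$
By Lemma 1, clipping changes $f_{\ell\ell'}$ on at most $2d$ inliers. Since $g/(\sigma+g)\ge\varepsilon$, the inlier mean of $f_{\ell\ell'}$ is at least
$$\frac{g/4-C(\sigma+g)\sqrt{d\Lambda/N}}{\tau(\sigma+g)}\ge\frac\varepsilon{8\tau}.$$

Apply Lemma 2 with $\rho=\beta=D$ and $t=C(\Lambda+\log|\mathcal C|)$ to each of the at most $|\mathcal C|^{L+1}$ separated tuples. It is likely that $\|T_j(\mu)\|\le\eta$ for all of them and all $q\le j\le p$. By (1), each $T_j$ is $O(1)$-Lipschitz on $[-1,1]^D$. So the grid point nearest to $\mu$ shows that $\ell$ is plausible in every separated tuple containing it.

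Hence $\ell$ survives, and by maximality some output is within $h$ of it. ∎

Pruning suffices for the statistical rate. An efficient algorithm must also generate candidates, and this starts with the filter.

**Lemma 5.** *The filter stops within $mN$ rounds and removes total weight at most $d$ from the inliers.*

*Proof.* By Lemma 1(a), every inlier starts with weight 1. Each round sets some weight to zero. In each round $\sum_iw_is_i>2\tau mN-\tau mN=\tau mN$, and by Lemma 1(b) the inliers contribute at most $\tau d$ to this sum. So they bear at most a $d/(mN)$ fraction of the weight removed. The total weight is at most $mN$. ∎

The adversary can make any single $E_j$ zero, or make it large in directions unrelated to the inlier mean. The next lemma shows that it cannot hide the mean in all of them at once.

**Lemma 6.** *Let $\mu\ne0$ and $\theta=\|\mu\|/(4q)$. If $\|T_q(\mu)\|\le\theta^q/5$, then some $u\in\mathcal U$ has $\langle u,\mu\rangle\ge\|\mu\|/(4\sqrt q)$.*

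*Proof.* Write $A=\|\mu\|$ and $\hat\mu=\mu/A$, and let $\Pi$ be the projection onto $\mu^\perp$. Substitute $v=s\hat\mu+w$ with $w\perp\mu$ in (1), and compare the terms of degree $i$ in $w$. In multilinear notation this gives
$$T_q(\mu)[\hat\mu^{q-i},w^i]=\sum_{j=i}^q\binom{q-i}{j-i}(-A)^{q-j}E_j[\hat\mu^{j-i},w^i].$$
Isolating the term $j=i$,
$$A^{q-i}\|\Pi^{\otimes i}E_i\|\le\|T_q(\mu)\|+\sum_{j>i}\binom{q-i}{j-i}A^{q-j}\|E_j\|.$$

Choose $i\in\{0,\dots,q\}$ maximizing $\|E_i\|/\theta^i$. Then $\|E_j\|\le\theta^{j-i}\|E_i\|$ for all $j$, and $\|E_i\|\ge\theta^i$ because $E_0=1$. Therefore
$$\|\Pi^{\otimes i}E_i\|\le\Big(\frac15+\Big(1+\frac1{4q}\Big)^q-1\Big)\|E_i\|\le\frac12\|E_i\|.$$
In particular $i\ge1$.

Let $u_0,V$ be the top singular vectors of $E_i$. The last bound forces $\|u_0-\Pi u_0\|+\|V-\Pi^{\otimes(i-1)}V\|\ge1/2$. The projection $I-\Pi^{\otimes(i-1)}$ is at most the sum of the projections onto $\hat\mu$ in the individual modes. Hence
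$$\hat\mu^\top G_i\hat\mu\ge\|u_0-\Pi u_0\|^2+\|V-\Pi^{\otimes(i-1)}V\|^2\ge\frac18 .$$
Since $G_i\succeq0$ has trace at most $q$, we also have $\hat\mu^\top G_i\hat\mu\le\frac1{16}+q\max_{u\in\mathcal U}\langle u,\hat\mu\rangle^2$. ∎

For the features used in descent, $\mu$ is approximately a negative gradient of the inliers' squared loss. So one of the directions in $\mathcal U$ makes progress.

**Lemma 7.** *Let $\ell$ be fixed with $\|\ell-\ell^\star\|_\Sigma\le\Delta$. Suppose $\Delta\ge\varepsilon_0\sigma$ and $\varepsilon_0\le1/2$. It is likely that $\mathrm{Descend}(\ell,\Delta)$ contains some $\ell'$ with $\|\ell'-\ell^\star\|_\Sigma\le c_*\Delta$.*

*Proof.* The output includes $\ell$, so assume $\|\ell-\ell^\star\|_\Sigma\ge\Delta/2$. Then $z=\Sigma(\ell^\star-\ell)$ has norm at least $\Delta/2$. Put $s=\sqrt\tau(\sigma+\Delta)$ and $c_1=1/(32\sqrt q)$, and note that $\Delta/(\sigma+\Delta)\ge\varepsilon_0/2$.

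By Lemmas 1 and 5, the inliers have $s\phi_i=(1-\theta_i)r_ix_i$ with $\theta_i\in[0,1]$ and $\sum\theta_i\le2d$. Lemma 1(c) and the choice of $\varepsilon_0$ give $\|s\mu-z\|\le c_1\Delta$. Thus $\|s\mu\|\ge\Delta/4$ and $\|\mu\|\ge\varepsilon_0/(8\sqrt\tau)$.

The filter lets us apply Lemma 2 with $\rho=\tau d$, $\beta=2\tau$ and $t=C\Lambda$. For $C'$ large, this gives
$$\|T_q(\mu)\|\le C\sqrt{\omega\tau^qd^{q-1}\Lambda/N}\le\tfrac15\big(\|\mu\|/(4q)\big)^q .$$
Lemma 6 provides $u\in\mathcal U$ with $\langle u,s\mu\rangle\ge2c_1\Delta$, so $\langle u,z\rangle\ge c_1\Delta$. For $\ell'=\ell+(c_1\Delta/\kappa)u$,
$$\|\ell'-\ell^\star\|_\Sigma^2\le\Delta^2-2c_1^2\Delta^2/\kappa+c_1^2\Delta^2/\kappa=c_*^2\Delta^2.\qquad∎$$

We can now assemble the upper bounds. Since $m-k=q-1$,
$$L\ge\lfloor m/k\rfloor\iff Lk\ge q\iff p\le m .$$
So pruning is available exactly for the list sizes claimed. In each theorem, the assumption on $B$ ensures $\varepsilon\le1/2$, and $\varepsilon_0\le1/2$ where it is used.

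*Proof of Theorem 1(a).* Use two blocks. Let $\mathcal C$ be a $(\sigma/n)$-net of the ball of radius $R$, with $\log|\mathcal C|=O(d\Lambda)$. Prune it on the first block with list size $q$, for which the degree $p$ equals $q$. By Lemma 4 the error is $\tilde O(\sigma(d/B)^{1/2q})$.

Prune these at most $q$ vectors on the second block with list size $L$. This multiplies the error by a constant and adds $\tilde O(\sigma[B^{-1/2p}+\sqrt{d/B}])$. ∎

*Proof of Theorem 2(a) and of the upper bound in Theorem 3.* We show that at each test of the loop condition, $\mathcal C$ contains a point within $\Delta$ of $\ell^\star$ in the norm $\|\cdot\|_\Sigma$. This holds initially. By Lemma 7, the $J$ descents reduce the distance to $c_*^J\Delta$. The following pruning has $\varepsilon\le\varepsilon_0$, so by Lemma 4 it leaves distance at most
$$\sqrt\kappa\big[(4\kappa+1)c_*^J\Delta+2\varepsilon_0\sigma\big]\le\sqrt\kappa(4\kappa+3)c_*^J\Delta\le\Delta/2 .$$

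The loop ends after $O(\Lambda)$ rounds, with $\Delta=O(\varepsilon_0\sigma)$. The last pruning multiplies this by a constant and adds $\tilde O(\sigma[(\omega/B)^{1/2p}+\sqrt{d/B}])$. A union bound over the $O(\Lambda)$ blocks completes the proof. ∎

The statistical guarantee degrades gradually when the cap fails. Suppose a fraction $\nu\le\Lambda^{-C}$ of the buckets is replaced arbitrarily. The tensors used in pruning then move by $O(\nu)$, because their features are bounded. Adding this to $\eta$ and pruning the net once gives $q$ candidates with additional error $\tilde O(\sigma\nu^{1/q})$. Independent contamination at a small rate $\epsilon$ violates the cap with probability of order $\epsilon^q$, so the familiar bias of order $\sigma\epsilon$ reappears.

## 7 Lower Bounds

The lower bounds reverse the root counting. We write down polynomials that nearly coincide but have different multiple roots, and realize them as bucket laws. In this section constants depend only on $m$, the parameter $\varepsilon$ is small, and buckets are listed in uniformly random order.

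Put $s=\sigma/2$. Let $P$ be the law of independent $x\sim N(0,I_d)$ and $y\sim N(0,s^2)$. For $\|v\|\le\varepsilon$, let $\mathcal D_v$ be the inlier law with $x\sim N(0,I_d)$, regressor $sv$, and noise $N(0,s^2(1-\|v\|^2))$. By Mehler's formula, $d\mathcal D_v/dP=1+u_v$, where $u_0=0$ and otherwise
$$u_v=\sum_{j\ge1}\|v\|^jh_j\big(\langle v,x\rangle/\|v\|\big)\,h_j(y/s).$$
Here $h_j$ are the normalized Hermite polynomials. Hence $\langle u_v,u_{v'}\rangle_P=\sum_{j\ge1}\langle v,v'\rangle^j$, and $\|u_v\|_2\le2\varepsilon$. Hypercontractivity, in the form $\|h_j\|_r\le(r-1)^{j/2}$, gives $\|u_v\|_r\le2r\varepsilon$ for $2\le r\le1/(2\varepsilon)$.

Fix a small constant $c_0$, and let $\tilde u_v$ be $u_v\mathbf 1\{|u_v|\le c_0\}$ minus its mean. Then $|\tilde u_v|\le2c_0$ and $\|\tilde u_v\|_2\le2\varepsilon$. Taking $r=c_0/(2e\varepsilon)$,
$$\|u_v-\tilde u_v\|_2^2\le c_0^{2-r}(2r\varepsilon)^r\le e^{-c/\varepsilon}.\tag{6}$$

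Let $G$ be a homogeneous polynomial of degree $j$ in formal variables $X$ and $Y_v$. Define a function $[G]$ of $j$ samples by linearity, sending $X^{j-r}Y_{v_1}\cdots Y_{v_r}$ to the symmetrization of $\tilde u_{v_1}(z_1)\cdots\tilde u_{v_r}(z_r)$. Then $[GH]$ is the symmetrization of $[G]\otimes[H]$.

A monomial with $r\ge1$ factors $Y$ has mean zero under $P^j$, supremum at most $(2c_0)^r$, and $L^2$ norm at most $(2\varepsilon)^r$. Up to renaming variables, we use finitely many polynomials that are monic in $X$. We choose $c_0$ so that each of them gives a probability density with values in $[1/2,3/2]$.

**Lemma 8.** *Let $F=(X+Y_v)^kQ$, where $Q$ is one of these monic polynomials and has degree $C_0$. With inlier law $\mathcal D_v$, some colluding adversary produces i.i.d. buckets whose density is within $Ce^{-c/\varepsilon}$ of $[F]$ in $L^2(P^m)$.*

*Proof.* Draw the outlier groups independently from $[Q]\,P^{C_0}$, ignoring the inliers. The bucket density is the symmetrization of $(1+u_v)^{\otimes k}\otimes[Q]$. Replace $u_v$ by $\tilde u_v$ one factor at a time and apply (6). ∎

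*Proof of Theorem 1(b).* We bound the two terms of the rate separately.

*The term $B^{-1/2p}$.* Take $v_i=(i/L)\varepsilon e_1$ and $Y_i=Y_{v_i}$ for $0\le i\le L$. Put $r=p-q=\lceil q/L\rceil-1$. Then $Lr\le q-1$, so $(L+1)r\le p-1$. Define
$$g(X)=X^{p-1-(L+1)r}\prod_{i=0}^L(X+Y_i)^r,\qquad F_i(X)=\frac{m!}{(p-1)!}\int_{-Y_i}^X\frac{(X-t)^{m-p}}{(m-p)!}\,g(t)\,dt.\tag{7}$$
Each $F_i$ is homogeneous of degree $m$ and monic in $X$. It is an $(m-p+1)$-fold integral of a multiple of $g$, started at $-Y_i$. So it vanishes there to order at least $r+m-p+1=k$, and Lemma 8 applies.

All the $F_i$ have the same derivative of order $m-p+1$. Hence every monomial of $F_i-F_0$ has at least $p$ factors $Y$. The $i$-th bucket density is therefore within $C\varepsilon^p$ of $[F_0]$ in $L^2$. Since $[F_0]\ge1/2$, its $\chi^2$-divergence from $[F_0]$ is at most $C\varepsilon^{2p}$.

Take $\varepsilon=cB^{-1/2p}$. Then the $L+1$ laws of the whole data set are each within total variation $1/(4m)$ of a common law. A list of size $L$ cannot be closer than $s\varepsilon/(2L)$ to all $L+1$ regressors. So under some hypothesis the estimator fails with probability at least $\frac1{L+1}-\frac1{4m}\ge\frac1{4m}$.

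*The term $(d/B)^{1/2q}$.* Use the integral in (7) with $p$ replaced by $q$, with $g=X^{q-1}$, and with lower limit $-Y_v$. This gives a polynomial divisible by $(X+Y_v)^k$, of the form
$$F_v=X^m+\sum_{j=q}^mb_jY_v^jX^{m-j},\tag{8}$$
where the $b_j$ are constants. So every $\|v\|\le\varepsilon$ admits a bucket law with $\chi^2$-divergence at most $C\varepsilon^{2q}$ from $P^m$.

Take $\varepsilon=c(d/B)^{1/2q}$. Choose $2^d$ vectors $v$ in this ball at pairwise distance at least $\varepsilon/2$. For a uniformly random one of them, the mutual information with the data is at most $CB\varepsilon^{2q}\le d/10$. By Fano's inequality for lists, the error is below $s\varepsilon/4$ with probability at most
$$\frac{d/10+\log2}{\log(2^d/L)}.$$
This is at most $1/2$ once $d$ exceeds a constant. For bounded $d$, apply the preceding $(L+1)$-point argument to the laws (8). ∎

*Proof of Theorem 1(c).* Here $(L+1)k\le m$. Take $L+1$ Gaussian models with regressors $(i/L)Re_1$. Fill each bucket with $k$ independent samples from each model, and pad it with zeros. This data law is valid for each of the regressors. Some regressor is therefore at distance at least $R/(2L)$ from the list with probability at least $1/(L+1)$. ∎

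*Proof of the lower bound in Theorem 3.* Take $Q=(X-\frac k{C_0}Y_v)^{C_0}$. Then $[Q]$ is a product density, so a blind adversary can realize it with i.i.d. outliers. The polynomial $(X+Y_v)^kQ$ has no term linear in $Y_v$, so it has the form (8) with $q$ replaced by 2. The same argument gives $\Omega(\sigma(d/B)^{1/4})$. ∎

For the SQ bound, a query is a function from buckets to $[-1,1]$, and the answer is its expectation up to the tolerance. The correlation of two densities $f,f'$ with respect to $P^m$ is $\langle f-1,f'-1\rangle$. We use two published facts.

- Suppose every possible output is wrong for at least $M$ instances whose pairwise correlations are at most $\gamma$ in absolute value and whose self-correlations are at most $\beta$. Then an SQ algorithm needs $M\gamma/\beta$ queries or a query of tolerance at most $\sqrt{2\gamma}$ ([18, Corollary 3.12], in the form of [4, Lemma 1.12]).
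- There are $2^{\Omega(d^a)}$ unit vectors in $\mathbb R^d$ with pairwise inner products $O(d^{a-1/2})$ in absolute value [19, Lemma 3.7].

*Proof of Theorem 2(b).* Scale these vectors to length $\varepsilon$ and use the laws (8). Terms with different $j$ are orthogonal, and
$$\big\langle[Y_v^jX^{m-j}],[Y_{v'}^jX^{m-j}]\big\rangle=\binom mj^{-1}\langle\tilde u_v,\tilde u_{v'}\rangle^j .$$
By (6) and Lemma 8, the correlation of the instances $v$ and $v'$ is at most $C(|\langle v,v'\rangle|^q+e^{-c/\varepsilon})$ in absolute value. The assumption on $\varepsilon$ makes the last term at most $\varepsilon^{2q}d^{-q}$. So we may take $\gamma=C\varepsilon^{2q}d^{q(a-1/2)}$ and $\beta=C\varepsilon^{2q}$.

The regressors are more than $\varepsilon\sigma/2$ apart, so a list is correct for at most $L$ instances. The first fact now gives the claim. ∎

## 8 Conclusion

A cap on the outliers in each bucket is worth more than the budget it implies. It makes regression consistent at any inlier fraction, and it removes the need for anti-concentration. The exponents of the rate are governed by the cap and the list size. When the adversary cannot group its outliers, the cap also removes the $d^{\mathrm{poly}(1/\alpha)}$ barrier.

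Two quantitative questions remain. Our efficient algorithm is minimax optimal up to logarithms for $C_0=1$ and, for fixed $m$, against blind adversaries. For larger caps with collusion, it uses $d^{C_0}$ where the SQ bound gives about $d^{(C_0+1)/2}$, and we have not closed this gap. We have also not optimized the factor $m^5$ in Theorem 3.
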